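# CRYSTALLIZATION OF FREE-ELECTRON COMPRESSED MODES JUST ABOVE CLOSE PACKING IN DIMENSIONS 2, 8 AND 24

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressed modes are orthonormal functions that minimize a Schrödinger energy plus an $L^1$ penalty. The problem is non-smooth and non-convex, and the standard solvers are at best guaranteed to find stationary points. We determine the global minimizers of the real-valued continuum free-electron model in dimensions $d=2,8,24$, for an interval of densities just above the one at which isolated modes form a densest sphere packing. The interval does not depend on the number of modes. On every sufficiently large torus that is commensurate with the triangular, $E_8$ or Leech lattice and is not too thin, each minimizer consists, up to signs, of the translates of one function by a copy of that lattice. This function is non-zero at every lattice site. The logarithm of its modulus at a site at distance $r>0$ is of order $-r^\beta$, where $\beta=\log_2\frac{d+8}{d+4}<1$. On large periodic cubes at the same densities, all but a vanishing fraction of the modes are locally close to the lattice arrangement.

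**Key words.** compressed modes; $\ell_1$-regularization; orthogonality constraints; crystallization

**AMS subject classifications.** 49R05, 90C26, 35R35, 52C17

## 1. Introduction

Sparsity-promoting penalties offer a variational way to construct localized orthonormal functions. The basic example is the compressed modes model of Ozoliņš, Lai, Caflisch and Osher [21]. For free electrons on a flat torus $\mathbb T$, it reads

$$\min\ \sum_{j=1}^N\Big(\frac1\mu\|\psi_j\|_1+\frac12\|\nabla\psi_j\|_2^2\Big)\quad\text{s.t.}\quad\langle\psi_j,\psi_k\rangle=\delta_{jk},\tag{1.1}$$

where the $\psi_j\in H^1(\mathbb T)$ are real-valued. Its discretization is a standard test for non-smooth optimization with orthogonality constraints. Chen, Ji and You [9] solved it by an augmented Lagrangian method whose limit points are Karush–Kuhn–Tucker (KKT) points. Such a guarantee leaves two questions about the model open.

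(a) *Are the optimal modes translates of one function?* Nothing in (1.1) singles out a lattice, but the construction of compressed plane waves [22] imposes one from the start.

(b) *How localized are the optimal modes as the system grows?* Computed modes appear compactly supported [9, 21], and linear-scaling applications require localization that is uniform in $N$.

An isolated mode is supported in a ball. As long as $N$ such balls can be packed into $\mathbb T$, orthogonality can be achieved by disjoint supports. This paper answers both questions for $d=2,8,24$, in a fixed interval of densities beyond the packing threshold.

On large commensurate tori that are not too thin, every global minimizer is an exact triangular, $E_8$ or Leech crystal (Theorem 3.1). Each mode has a small negative bump at the center of every other mode. The heights of these bumps follow a stretched exponential law, with exponent $\log_2(5/3)$ in the plane. Thus the modes satisfy no exponential decay bound that is uniform in $N$. For periodic cubes we prove asymptotic crystallization (Theorem 4.1).

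The main difficulty is that the multipliers of the orthogonality constraints do not decay with distance, so all pairs of modes are coupled at order one. We show that these multipliers equal a positive constant plus a small summable error. The constant contributes a convex term to the Lagrangian, up to a diagonal part that the $L^1$ penalty controls. This gives estimates that are uniform in $N$.

### 1.1. Related work on compressed modes and crystallization

Convergence results for augmented Lagrangian, proximal gradient and splitting methods [8, 9, 18] concern stationary points. For global minimizers, Barekat [1] proved consistency as $\mu\to\infty$, and Barekat, Caflisch and Osher [2] bounded the volume of the supports. Completeness results are given in [23]. Shift-orthogonal modes on a prescribed lattice are treated in [3, 22].

Crystallization is surveyed in [5]. Classical planar results are due to Heitmann and Radin [16] and to Theil [24], from whom we take the strategy of combining a cost for defects with a rigidity estimate. Recent work treats the planar Wigner and liquid drop models [20, 27]. For orthonormal systems, Gontier, Lewin and Nazar [15] proved existence and symmetry breaking results for nonlinear Schrödinger and Kohn–Sham energies. None of these works determines the arrangement of the minimizers of (1.1).

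Our external inputs are the sharp Nash inequality [7], the planar Voronoi cell inequality [13], and the sphere packing functions of [11, 25]. We also adapt the uniqueness argument of Cohn and Elkies [10, Section 8] and a coercivity argument from the stability theory of solitary waves [26].

### 1.2. Notations and preliminaries

Throughout, $d\in\{2,8,24\}$, $\|\cdot\|=\|\cdot\|_2$ and $B_r=B(0,r)$. For $\mathbb T=\mathbb R^d/\Gamma$, let $L$ be the length of a shortest non-zero vector of $\Gamma$. We always assume $L\ge L_0$, with $L_0$ large. Positive constants $c,C$ depend only on $d$ unless stated otherwise. Standard results on elliptic equations and obstacle problems [6, 14, 17] are used freely.

Let $\mathcal J(r)=r^{1-d/2}J_{d/2-1}(r)$, and let $R>3$ be the first positive zero of the Bessel function $J_{d/2}$. Set

$$u(x)=\Big(1-\frac{\mathcal J(|x|)}{\mathcal J(R)}\Big)\mathbf 1_{B_R}(x),\qquad M=\|u\|^2,\qquad t_*=\frac1{u(0)}<1.\tag{1.2}$$

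Then $u\in C^{1,1}$ and $-\Delta u-u+1=0$ in $B_R$. Also $-u'(r)\asymp r(R-r)$ on $[0,R]$.

Measuring lengths in units of $\ell=(\mu^2/M)^{1/(d+4)}$ and amplitudes in units of $\ell^2/\mu$ turns (1.1) into

$$\min\ \sum_{j=1}^NE(\psi_j)\quad\text{s.t.}\quad\langle\psi_j,\psi_k\rangle=M\delta_{jk},\qquad E(\psi):=\|\nabla\psi\|^2+2\|\psi\|_1.\tag{1.3}$$

Minimizers exist by the direct method.

Carlen and Loss [7] proved that the minimizers of $\|\nabla\psi\|^2\|\psi\|_1^{4/d}/\|\psi\|^{2+4/d}$ on $\mathbb R^d$ are exactly the multiples of translates of dilates of $u$. Optimizing over dilations shows that the minimizers of $E$ on $\mathbb R^d$ subject to $\|\psi\|^2=M$ are $\pm u(\cdot-x)$. Put $e_0=E(u)$.

If a set $S$ meets every unit ball in measure at most $s$, the Hölder and local Sobolev inequalities give

$$\int_S\eta^2\le Cs^{1/d}\|\eta\|_{H^1}^2.\tag{1.4}$$

**DEFINITION 1.1.** A function $\psi$ with $\|\psi\|^2=M$ is *$\varepsilon$-good with center $x$* if, after a possible change of sign, $\|\psi-u(\cdot-x)\|_{H^1}\le\varepsilon$ and $\langle\psi,\nabla u(\cdot-x)\rangle=0$.

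**LEMMA 1.2.**

*(i) There are $K_0,\gamma>0$ such that, on $\mathbb R^d$ and on $\mathbb T$,*

$$\|\nabla\eta\|^2-\|\eta\|^2+K_0\Big(\int_{|x|>R}\eta^2+\langle\eta,u\rangle^2+|\langle\eta,\nabla u\rangle|^2\Big)\ge\gamma\|\eta\|_{H^1}^2.\tag{1.5}$$

*(ii) For each $\varepsilon>0$ there is $c_\varepsilon>0$ such that, if $L$ is large enough, every $\psi\in H^1(\mathbb T)$ with $\|\psi\|^2=M$ is $\varepsilon$-good or satisfies $E(\psi)\ge e_0+c_\varepsilon$.*

*(iii) Let $W(|x|)=\langle u,u(\cdot-x)\rangle$ and $q=(d+9)/2$. Then $W\in C^2$, $W=0$ on $[2R,\infty)$, and for small $s>0$,*

$$(-1)^iW^{(i)}(2R-s)\asymp s^{q-i},\qquad i=0,1,2.\tag{1.6}$$

*Proof.* (i) The Dirichlet operator $\mathcal A=-\Delta-1$ on $B_R$ has one negative eigenvalue, and its kernel is spanned by the $\partial_iu$. The function $z=\frac12x\cdot\nabla u-u\in H_0^1(B_R)$ satisfies $\mathcal Az=u$ and $\langle z,u\rangle=-(1+d/4)M<0$. Hence $\mathcal A$ is non-negative on $u^\perp$, which is the $\mathcal A$-orthogonal complement of $z$, and its form vanishes there only on the kernel.

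It suffices to prove (1.5) with all integrals restricted to $B_{2R}$. If this failed for $K_0=n$, $\gamma=1/n$ and every $n$, normalized counterexamples would have a non-zero weak limit in $H_0^1(B_R)$. This limit would be orthogonal to $u$ and $\nabla u$ and have non-positive form, a contradiction.

(ii) Consider a sequence with $L\to\infty$ and $\limsup E(\psi)\le e_0$. The boundary layer of unit width in the Voronoi cell of $\Gamma$ has relative volume $O(1/L)$. By averaging over translates of the cell, we can cut $\psi$ off in such a layer with $H^1$ error tending to zero. This gives a minimizing sequence on $\mathbb R^d$.

Now apply concentration-compactness [19]. The $L^1$ bound excludes vanishing. The minimal energy at mass $sM$ is $s^{(d+2)/(d+4)}e_0$, which is strictly subadditive and excludes dichotomy. So the $H^1$ distance from $\psi$ to the signed translates of $u$ tends to zero. An $L^2$-nearest signed translate satisfies the orthogonality condition in Definition 1.1.

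(iii) We have $W''(r)=-\langle\partial_1u,\partial_1u(\cdot-re_1)\rangle$. For $r=2R-s$, the supports meet in a lens of volume $\asymp s^{(d+1)/2}$. In the lens the two derivatives have opposite signs and size $O(s)$, and they have size $\asymp s$ on a fixed fraction of it. This gives the case $i=2$, and integration gives the others. □

Let $\Lambda$ be the triangular, $E_8$ or Leech lattice, scaled to have minimal distance

$$a=2R-\delta,\qquad\delta>0\ \text{small}.$$

We consider tori of volume $N\operatorname{covol}(\Lambda)$. The density is then $(2R/a)^d$ times that of the densest packing of balls of radius $R$. The notation $o(\cdot)$ refers to $\delta\to0$ and is uniform in the torus and in $N$.

Let $\mathcal N$ be the set of minimal vectors of $\Lambda$. Call $v,v'\in\mathcal N$ *adjacent* if $v-v'\in\mathcal N\cup\{0\}$. We use the following classical facts [12].

- **(F1)** $\mathcal N$ generates $\Lambda$, and all other non-zero vectors are longer than $1.2a$. The covering radius is less than $0.8a$. Inner products lie in $(a^2/4)\mathbb Z$.
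- **(F2)** $\operatorname{Aut}\Lambda$ is transitive on $\mathcal N$. The stabilizer of $v\in\mathcal N$ acts irreducibly and non-trivially on $v^\perp$.
- **(F3)** If $v,v'$ are adjacent, the vectors adjacent to both span $\mathbb R^d$.

The stabilizers in (F2) are $\mathbb Z/2$, the Weyl group of $E_7$, and $\mathrm{Co}_2$. For $v\ne v'$ and $d=8,24$, the vectors in (F3) other than $v,v'$ form the well-known configurations of 27 and 891 points, of affine dimensions 6 and 22.

## 2. Construction of the crystal

Let $\Gamma\subset\Lambda$ and $G=\Lambda/\Gamma$. Write $|g|$ for the quotient norm and $n_g=|g|/a$. Sums over $g$ omit $g=0$. We look for a mode of the form

$$\psi^*=w-\sum_gb_g(\cdot-g).\tag{2.1}$$

Here the *core* $w\in H_0^1(B_{R+\delta})$ and the *bumps* $b_g=b_{-g}\in H_0^1(B_1)$ are even and non-negative. Given multipliers $\lambda$ and $t_g=t_{-g}$, define

$$\begin{gathered}f=\sum_{v\in\mathcal N}t_vw(\cdot-v)-\sum_gt_gb_g,\qquad F_g=t_gw-\sum_{g'\ne g}t_{g-g'}b_{g'},\\ 2m_g=\mathbf 1_{\mathcal N}(g)\langle w,w(\cdot-g)\rangle+\sum_{g'+g''=g}\langle b_{g'},b_{g''}\rangle.\end{gathered}\tag{2.2}$$

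The KKT conditions for the translates of $\psi^*$ lead to the system

$$\min\{w,\,-\Delta w-\lambda w+1+f\}=0\quad\text{in }B_{R+\delta},\tag{2.3}$$

$$\min\{b_g,\,-\Delta b_g-\lambda b_g+1-F_g\}=0\quad\text{in }B_1,\tag{2.4}$$

$$\langle w,b_g\rangle=m_g,\qquad\|w\|^2+\sum_g\|b_g\|^2=M.\tag{2.5}$$

Condition (2.5) says exactly that the $G$-translates of $\psi^*$ are feasible for (1.3).

Set $A=16d$, $\omega=\delta^q$, $h=\omega^{1/(d+4)}$, $\nu=4/(d+4)$ and $\beta=\log_2(1+\nu)$. Note that $h^2=o(\delta)$. Define $H_g$ by

$$H_g^{d+4}=C_2\,\delta^{\,q-1+n_g^\beta}\,n_g^{-A(d+4)},\qquad\text{so that}\quad H_g\le Chn_g^{-A}.\tag{2.6}$$

Write $[\chi]=\operatorname{ess\,sup}_{B_1}|\nabla\chi(x)|/|x|$. The bumps will satisfy

$$\operatorname{supp}b_g\subset\overline B_{C_1H_g},\qquad\|b_g\|_\infty\le C_1H_g^4,\qquad[b_g]\le C_1H_g^2,\tag{2.7}$$

with constants $C_1,C_2$ fixed below.

Let $\mathcal G=\{V\in\operatorname{Aut}\Lambda:V\Gamma=\Gamma\}$. The data are *symmetric* if all the functions are even and $w\circ V=w$, $b_{Vg}\circ V=b_g$, $t_{Vg}=t_g$ for $V\in\mathcal G$.

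**PROPOSITION 2.1.** *For small $\delta$, the system (2.3)–(2.5) has a symmetric solution that satisfies (2.7), $\operatorname{supp}w\subset\overline B_{R+\delta/2}$, and*

$$\|w-u\|_\infty=o(\delta^2),\qquad\|\nabla(w-u)\|_\infty+[w-u]+|\lambda-1|+\max_g|t_g-t_*|=o(\delta).\tag{2.8}$$

*Put $\Phi=w-\sum_gb_g$, $t=1/\Phi(0)$ and $\tau_g=t_g-t$. Then, for all $g\neq0$,*

$$|\tau_g|\le Ch^2n_g^{-2A},\tag{2.9}$$

$$\delta^{C|g|^\beta}\le-\psi^*(g)\le\delta^{c|g|^\beta}.\tag{2.10}$$

We fix one such solution for each pair $(\Lambda,\Gamma)$, and likewise for congruent copies of $\Lambda$. We call it *the crystal* of that pair and write $e(\Lambda,\Gamma)=E(\psi^*)=e_0+o(1)$.

### 2.1. A fixed point map

Let $\mathcal K$ be the set of symmetric data $(w,(b_g),(t_g),\lambda)$ with $w,b_g\ge0$ Lipschitz, satisfying (2.7) and

$$\operatorname{supp}w\subset\overline B_{R+\delta},\qquad\|w-u\|_\infty\le\delta^2,\qquad\|\nabla(w-u)\|_\infty,\ [w-u],\ |\lambda-1|,\ |t_g-t_*|\le\delta.$$

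This set is non-empty, convex, and compact in the uniform norm. We define a map on it in two steps.

**Step 1.** For each $g$, find $t_g'$ and $b_g'$ as follows. With $F_g'=F_g+(t_g'-t_g)w$, require that $F_g'(0)\ge1$, that $b_g'$ solve (2.4) with $F_g'$ in place of $F_g$, and that $\langle w,b_g'\rangle=m_g$.

**Step 2.** Put $\tilde f=f-(\lambda-1)(w-u)$ on $B_{R+\delta}$. Let $w'$ minimize

$$\|\nabla w'\|^2-\|w'\|^2+2\langle1+\tilde f,w'\rangle$$

among even non-negative functions in $H_0^1(B_{R+\delta})$ with

$$\langle w',u\rangle=M-\tfrac12\|w-u\|^2-\tfrac12\sum_g\|b_g\|^2.$$

Define $\lambda'$ through the optimality condition

$$\min\{w',\,-\Delta w'-w'+1+\tilde f-(\lambda'-1)u\}=0.$$

A fixed point of this map solves (2.3)–(2.5). Step 1 relies on the following estimate.

**LEMMA 2.2.** *There are $c_0,C_1>0$ with the following property. Suppose that $|\lambda-1|\le\frac12$, $F$ is even, $[F-t_*u]\le c_0$, and $F(0)=1+k^2$ with $0\le k\le c_0$. Then the solution $b$ of (2.4) with forcing $F$ satisfies (2.7) with $k$ in place of $H_g$. Moreover, $b\ge ck^4$ on $B_{ck}$.*

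*Proof.* The operator $-\Delta-\lambda$ is coercive on $H_0^1(B_1)$, so $b$ is unique and even, and the comparison principle applies. By hypothesis,

$$k^2-C|x|^2\le F-1\le k^2-c|x|^2.$$

If $\bar k$ is a large multiple of $k$, the function $\frac{c}{4d+8}(\bar k^2-|x|^2)_+^2$ is a supersolution. This bounds the support and the height of $b$. On a ball of radius comparable to $k$ we have $-\Delta b\ge k^2/2$, and comparison with a paraboloid gives the lower bound.

For $k>0$, the function $\tilde b(y)=k^{-4}b(ky)$ and its Laplacian are bounded, so its gradient is bounded. On a fixed ball around $0$ it is positive and its Laplacian has bounded Lipschitz norm. Hence its Hessian is bounded near $0$. Since $\nabla\tilde b(0)=0$, we obtain $|\nabla\tilde b(y)|\le C|y|$. □

### 2.2. Well definedness of the map and proof of Proposition 2.1

*Step 1 is well defined.* Suppose $g'+g''=g$ and $n_{g'}\ge n_{g''}$. Then $n_{g'}\ge n_g/2$ and

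$$n_{g'}^\beta+\nu n_{g''}^\beta\ge n_g^\beta,$$

because $(1-x)^\beta+\nu x^\beta$ is concave and equals $1$ at $x=0$ and $x=\frac12$. Consequently,

$$\langle b_{g'},b_{g''}\rangle\le CH_{g'}^{d+4}H_{g''}^4\le o(1)H_g^{d+4}n_{g''}^{-4A}.$$

Also $\langle w,w(\cdot-v)\rangle\le C\omega$, with $C$ independent of $C_2$. Thus $m_g\le(C/C_2+o(1))H_g^{d+4}$.

Parametrize $t_g'$ by $F_g'(0)=1+k^2$, $0\le k\le H_g$. Then $t_g'=t_*+o(\delta)$ and Lemma 2.2 applies. The quantity $\langle w,b_g'\rangle\asymp k^{d+4}$ is continuous in $k$, so it takes the value $m_g$ if $C_2$ is large.

If $(t',b')$ and $(t'',b'')$ are two solutions, their variational inequalities give

$$c\|b'-b''\|^2\le(t'-t'')\langle w,b'-b''\rangle=0.$$

So $b_g'$ is unique. Then $t_g'$ is determined by the equation if $b_g'\ne0$, and by $F_g'(0)=1$ otherwise.

*Step 2 is well defined.* By (1.4) and (1.5), the objective is strictly convex and coercive on the constraint set. So $w'$ exists and is unique, as is its multiplier.

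In $B_{R+\delta}$, the neighboring cores are $O(\delta^2)$ and are supported in a set of measure $o(1)$. The bumps sum to $O(h^4)$. Hence $\|\tilde f\|_d=o(\delta^2)$.

Put $\eta=w'-u$. The objective at $w'$ minus its value at $u$ is at least $\|\nabla\eta\|^2-\|\eta\|^2+2\langle\tilde f,\eta\rangle$, and $\langle\eta,u\rangle=O(\delta^4)$. Comparison with the admissible function $(1+O(\delta^4))u$ gives $\|\eta\|_{H^1}=o(\delta^2)$. Testing the equation with $w'$ times a cutoff supported in $B_R$ gives $|\lambda'-1|=o(\delta^2)$.

Both $w'$ and $u$ solve obstacle problems in $B_{R+\delta}$, so Kato's inequality yields

$$-\Delta|\eta|\le|\eta|+|\tilde f|+|\lambda'-1|u.$$

The $L^\infty$ estimate for subsolutions gives $\|\eta\|_\infty=o(\delta^2)$.

On $\{w'>0\}\setminus B_R$ we have $\Delta w'\ge\frac12$. If $w'(x_0)>0$ with $|x_0|\ge R+\delta/2$, the maximum principle for $w'-|x-x_0|^2/(4d)$ gives $\sup_{B(x_0,\delta/2)}w'\ge\delta^2/(16d)$. This is impossible, which proves the support bound.

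Thus $\Delta\eta$ is bounded on $\mathbb R^d$. The inequality $\|\nabla\eta\|_\infty^2\le C\|\eta\|_\infty\|\Delta\eta\|_\infty$ (see [4]) gives $\|\nabla\eta\|_\infty=o(\delta)$. In $B_2$, the right side of $-\Delta\eta=\eta-\tilde f+(\lambda'-1)u$ has Lipschitz norm $o(\delta)$. Schauder estimates and evenness give $[\eta]=o(\delta)$.

*The fixed point.* Uniqueness shows that symmetry is preserved, so the map sends $\mathcal K$ into itself. Its defining conditions pass to uniform limits, so its graph is closed and it is continuous. Schauder's theorem provides a fixed point, which satisfies (2.8). At this point write $F_g(0)=1+h_g^2$, with $0\le h_g\le H_g$.

*The multipliers.* Since $t\Phi(0)=1$,

$$\tau_gw(0)=h_g^2-tb_g(0)+\sum_{g'\ne g}\tau_{g-g'}b_{g'}(0).$$

Using $n_g\le2n_{g'}n_{g-g'}$, we see that $x=\max_g|\tau_g|n_g^{2A}$ satisfies $x\le Ch^2+Ch^4x$. This proves (2.9).

*The tails.* We have $-\psi^*(g)=b_g(0)\asymp h_g^4$, so (2.6) gives the upper bound in (2.10). All terms in $m_g$ are non-negative. Hence Lemma 2.2 gives $h_v\ge ch$ for $v\in\mathcal N$, and

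$$h_{g'+g''}\ge c\min(h_{g'},h_{g''})^{1+\nu}$$

whenever the three indices are non-zero. By induction, $h_g\ge\delta^{C(1+\nu)^i}$ if $g\ne0$ is a sum of at most $2^i$ minimal vectors. By (F1) we can take $2^i\le C|g|$, which gives the lower bound. □

## 3. Global optimality analysis

**THEOREM 3.1.** *Let $d\in\{2,8,24\}$. There are $\delta_0,L_0>0$, depending only on $d$, with the following property. Suppose that $0<\delta\le\delta_0$ and that $\Gamma\subset\Lambda$ has index $N$, with $L\ge L_0$ and $N\le L^{2d}$. Then, for every global minimizer of (1.3) on $\mathbb R^d/\Gamma$, there are a point $x_0$ and a lattice $\Lambda'\supset\Gamma$ congruent to $\Lambda$ such that, after changes of sign,*

$$\{\psi_1,\dots,\psi_N\}=\{\psi^*(\cdot-x_0-z):z\in\Lambda'/\Gamma\},$$

*where $\psi^*$ is the crystal of $(\Lambda',\Gamma)$. In particular, (2.10) holds for every mode, with constants independent of $N$.*

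The hypotheses on $\Gamma$ hold for $\Gamma=n\Lambda$ and all large $n$. The proof has four parts.

1. Section 3.1 compares any family of good modes with a crystal.
2. Section 3.2 gives geometric estimates for the centers.
3. Section 3.3 combines these into a lower bound on the energy.
4. Section 3.4 deduces exact periodicity.

### 3.1. A comparison inequality

Let $(\psi_j)_{j\in I}$ be mutually orthogonal $\varepsilon$-good functions on $\mathbb T$, with signs chosen as in Definition 1.1. We call their centers $x_j$ *sites* and write $r_{jl}$ for their distances. Orthogonality gives $W(r_{jl})\le C\varepsilon$, so

$$r_{jl}\ge2R-C\varepsilon^{1/q}\qquad(j\ne l).\tag{3.1}$$

Fix the crystal of a pair $(\Lambda,\Gamma_*)$, with its groups $G$ and $\mathcal G$. Here $\Gamma_*$ need not be the period lattice of $\mathbb T$.

**DEFINITION 3.2.** A *labelling* assigns to each $k\in I$ an orthogonal matrix $O_k$, a radius $\rho_k\in[0,\infty]$, a set $I_k\subset I$ containing $k$, and an injection $g_k:I_k\to G$ with $g_k(k)=0$, subject to three conditions.

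- **(L1)** The range of $g_k$ contains all $g$ with $|g|\le\rho_k$, and $r_{jk}\ge\rho_k/2$ for $j\notin I_k$.
- **(L2)** $r_{jl}\le2|g_k(j)-g_k(l)|$ for $j,l\in I_k$.
- **(L3)** The $\mathcal G$-orbit of $g_k(j)-g_k(l)$ is the same for all $k$ with $j,l\in I_k$.

For $j\ne l$, put $\tau_{jl}=\tau_{g_k(j)-g_k(l)}$ if some $I_k$ contains both indices, and $\tau_{jl}=0$ otherwise. Put $T_{jl}=t+\tau_{jl}$. By (2.9), $|\tau_{jl}|\le Ch^2r_{jl}^{-2A}$.

Write $\chi^{(k)}=\chi(O_k^{-1}(\cdot-x_k))$ and $B^j=B(x_j,R+\delta)$. We move each bump with the core on which it sits, and define

$$\varphi_j=w^{(j)}-\sum_{k\ne j:\ j\in I_k}b_{g_k(j)}^{(k)},\qquad\eta_j=\psi_j-\varphi_j.$$

The difference between the actual and the ideal neighbors of site $j$ is measured by

$$\zeta_j=\mathbf 1_{B^j}\Big(\sum_{l\ne j}T_{jl}w^{(l)}-\sum_{v\in\mathcal N}t_v\,(w(\cdot-v))^{(j)}\Big).$$

Finally, put $\delta_j=\delta+\max_{l\ne j}(2R-r_{jl})_+$ and $\Xi=\sum_k(1+\rho_k)^{-A}$.

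**PROPOSITION 3.3.** *There is $C_3$ such that, for all small $\varepsilon$ and $\delta$ and every labelling,*

$$\sum_{j\in I}E(\psi_j)\ge|I|\,e(\Lambda,\Gamma_*)+\sum_jP_j+c\sum_j\|\eta_j\|_{H^1}^2-C\omega\Xi,\tag{3.2}$$

*where $P_j=\langle w^{(j)},\zeta_j\rangle-C_3\delta_j^{1/d}\|\zeta_j\|^2$.*

*Proof.* Consider the Lagrangian

$$\mathcal L(\psi)=\sum_j\big(E(\psi_j)-\lambda\|\psi_j\|^2\big)+\sum_{j\ne l}T_{jl}\langle\psi_j,\psi_l\rangle.$$

On the given family it equals $\sum_jE(\psi_j)-\lambda M|I|$. For functions $s_j$ with $|s_j|\le1$ and $s_j\varphi_j=|\varphi_j|$, define the residuals

$$\xi_j=-\Delta\varphi_j-\lambda\varphi_j+s_j+\sum_{l\ne j}T_{jl}\varphi_l.$$

Then

$$\begin{aligned}\mathcal L(\psi)-\mathcal L(\varphi)={}&\sum_j\Big(2\langle\xi_j,\eta_j\rangle+\|\nabla\eta_j\|^2-\lambda\|\eta_j\|^2+2\int(|\psi_j|-s_j\psi_j)\Big)\\&+\sum_{j\ne l}T_{jl}\langle\eta_j,\eta_l\rangle.\end{aligned}\tag{3.3}$$

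*The value at $\varphi$.* Call $g$ *missing at $k$* if it is outside the range of $g_k$. Apart from overlaps of distinct cores, the terms of $\mathcal L(\varphi)$ located at site $k$ are those of the crystal with the missing bumps removed. By (2.7) and (L1), the removed terms total $O(\omega(1+\rho_k)^{-A})$. Therefore

$$\mathcal L(\varphi)=|I|\big(e(\Lambda,\Gamma_*)-\lambda M\big)+\sum_j\langle w^{(j)},\zeta_j\rangle+O(\omega\Xi).\tag{3.4}$$

*The residuals.* Let $U^k=B(x_k,r_0)$, where $r_0<1$ is a small constant fixed below. Let $\bar b_k$ be the sum of the $b_g^{(k)}$ over the labels missing at $k$. We choose $s_j$ in three regions.

1. On $B^j$, and on each $U^k$ with $j\in I_k$, take the subgradient supplied by (2.3) or (2.4), moved to that site. For the core it is $1$ on $\{w>0\}$ and $-f$ elsewhere. For a bump it is $-1$ on $\{b_g>0\}$ and $-F_g$ elsewhere. These values lie in $[-1,1]$. Then $\xi_j=\zeta_j$ on $B^j\setminus U^j$, while on $U^k$,
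$$\xi_j=t\bar b_k+\sum_{g\text{ missing at }k}\tau_{g_k(j)-g}\,b_g^{(k)}.$$

2. On $U^k$ with $j\notin I_k$, put $e_{jk}=\sum_{l\in I_k}\tau_{jl}\varphi_l$ and $s_j=-\min\{1,t\Phi^{(k)}+e_{jk}\}$. Then
$$\xi_j=t\bar b_k+(t\Phi^{(k)}+e_{jk}-1)_+.$$
By (2.7), (L2) and $r_{jk}\le r_{jl}r_{lk}$ for distinct sites, $|e_{jk}|\le Ch^2r_{jk}^{-2A}$. Also $t\Phi(x)\le1-c|x|^2$ on $B_1$. So the positive part has squared $L^2$ norm at most $C\omega r_{jk}^{-A(d+4)}$.

3. Everywhere else, take $s_j=-\sum_{l\ne j}T_{jl}w^{(l)}$, so that $\xi_j=0$. Here $|s_j|\le1-\kappa$ for some $\kappa=\kappa(r_0)>0$. Indeed $t_*u(r_0)<1$, and by (3.1) the cores are small wherever two of them overlap.

Summing these bounds, using (L1) and $\sum_g|\tau_g|\le1$, gives

$$\xi_j=\zeta_j+t\sum_k\bar b_k+\xi_j',\qquad\sum_j\|\xi_j'\|^2+\sum_k\|\bar b_k\|^2\le C\omega\Xi.\tag{3.5}$$

*The coupling of all pairs.* The part of the last sum in (3.3) that involves $\tau_{jl}$ is $O(h^2)\sum_j\|\eta_j\|^2$. For the constant part we use

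$$t\sum_{j\ne l}\eta_j\eta_l=t\bar\eta^2-t\sum_j\eta_j^2,\qquad\bar\eta:=\sum_j\eta_j.$$

Let $S$ be the union of all the balls $U^k$ and all the shells $\{\,||x-x_k|-R|<r_0\}$. Put $\kappa'=\kappa/(K_0+2)$ and $S_j=S\cup\{|\eta_j|>\kappa'\}$. We claim that, pointwise,

$$\begin{aligned}&2\sum_j(|\psi_j|-s_j\psi_j)+t\bar\eta^2-t\sum_j\eta_j^2+2t\bar\eta\sum_k\bar b_k\\&\qquad\ge\sum_j\Big(K_0\mathbf 1_{\{|x-x_j|>R\}}-(K_0+1)\mathbf 1_{S_j}\Big)\eta_j^2-\sum_k\bar b_k^2.\end{aligned}\tag{3.6}$$

On $S$, complete the square in $\bar\eta$ and use $0<t<1$.

A point $x\notin S$ lies in at most one ball $B^k$. For each $j$ with $x\notin B^j$, the first sum contributes at least $2\kappa|\eta_j|$. Half of this dominates $(K_0+t)\eta_j^2$ unless $x\in S_j$. If $x\in B^k$ and $|\eta_k|\le\kappa'$, the remaining halves suffice, since

$$t(\bar\eta^2-\eta_k^2)\ge-2\kappa'\sum_{j\ne k}|\eta_j|.$$

If $x\in B^k$ and $|\eta_k|>\kappa'$, the right side of (3.6) allows for the term $-t\eta_k^2$. This proves the claim.

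*Coercivity.* We have $\|\varphi_j-u^{(j)}\|_{H^1}=o(1)$, so $\|\eta_j\|_{H^1}\le\varepsilon+o(1)$. The set $S_j$ meets each unit ball in measure at most $Cr_0+\|\eta_j\|^2/\kappa'^2$. Choose $r_0$, and then $\varepsilon$ and $\delta$, so small that (1.4) gives

$$(K_0+1)\int_{S_j}\eta_j^2\le\frac\gamma4\|\eta_j\|_{H^1}^2.$$

Since $w$ is even, $\langle\eta_j,\nabla u^{(j)}\rangle=0$. Now (1.5), (3.3), (3.5) and (3.6) yield

$$\mathcal L(\psi)-\mathcal L(\varphi)\ge\sum_j\Big(\frac\gamma2\|\eta_j\|_{H^1}^2-K_0\langle\eta_j,u^{(j)}\rangle^2+2\langle\zeta_j+\xi_j',\eta_j\rangle\Big)-C\omega\Xi.$$

To bound the middle term, put

$$M_j=M-\|\varphi_j\|^2=\sum_g\|b_g\|^2-\sum_{k\ne j:\ j\in I_k}\|b_{g_k(j)}\|^2.$$

By (L3), the terms for pairs with $j\in I_k$ and $k\in I_j$ cancel. Each remaining term belongs either to a missing label, or to a pair in which one site does not label the other. A term of the second kind is at most $C\omega r_{jk}^{-2A}$. Thus (L1) gives $\sum_jM_j^2\le\sum_j|M_j|\le C\omega\Xi$.

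Since $2\langle\eta_j,\varphi_j\rangle=M_j-\|\eta_j\|^2$, we have

$$|\langle\eta_j,u^{(j)}\rangle|\le|M_j|+(\varepsilon+o(1))\|\eta_j\|.$$

Finally, $\zeta_j$ is supported in a shell of width $C\delta_j$. So (1.4) gives

$$2|\langle\zeta_j,\eta_j\rangle|\le\frac\gamma8\|\eta_j\|_{H^1}^2+C_3\delta_j^{1/d}\|\zeta_j\|^2.$$

Young's inequality for the terms $\xi_j'$, together with (3.4), completes the proof. □

### 3.2. Stability of the three lattices

Let $X\subset\mathbb R^d$ be the periodic lift of the sites. In this subsection we only use that $X$ is periodic and nearly $a$-separated.

The *mismatch* of two sets in a ball is the least $s$ such that every point of either set in that ball is within $s$ of the other set. Choose $O_j$ to minimize the mismatch of $X$ and $\Lambda_j:=x_j+O_j\Lambda$ in $B(x_j,10a)$. Let $\sigma_j(\rho)$ be the smaller of $1$ and their mismatch in $B(x_j,\rho)$, and put $\sigma_j=\sigma_j(10a)$.

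For a small constant $\sigma_*$, the set of *defects* is $\mathcal D=\{j:\sigma_j>\sigma_*\}$. A site $j\notin\mathcal D$ has exactly one *neighbor* near each point of $x_j+O_j\mathcal N$. We write $l\sim j$ for these neighbors, and set

$$\ell_j=\sum_{l\sim j}(r_{jl}-a),\qquad Q_j=\sum_{l\sim j}(r_{jl}-a)^2,\qquad\Theta_j=\sum_{l\sim j}\theta\Big(\frac{r_{jl}-a}\delta\Big),$$

where $\theta(z)=\min\{z^2,|z|\}$.

**LEMMA 3.4.** *For $\rho\ge10a$, we have $\sigma_j(\rho)\le C\rho^2\max\{\sigma_k:r_{jk}\le2\rho\}$.*

*Proof.* Let $\sigma$ be the maximum. We may assume that $\sigma\rho^2$ is small.

Suppose that two congruent copies of $\Lambda$ have small mismatch $s$ in a ball of radius $3a$. Match their minimal vectors. Since inner products are discrete, this matching preserves them. So the frames $O,O'$ of the two copies satisfy

$$\|O'-OV\|\le Cs\quad\text{for some }V\in\operatorname{Aut}\Lambda.\tag{3.7}$$

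In particular, if $r_{kl}\le3a$ and $\sigma_k,\sigma_l\le\sigma$, then $\Lambda_l$ is the image of $\Lambda_k$ under an isometry that moves each $x$ by at most $C\sigma(1+|x-x_k|)$.

By the covering radius bound, $x_j$ can be joined to within $a$ of any $x\in B(x_j,\rho)$ by $O(\rho)$ such steps along a segment. Near $x$, the last lattice is within $C\sigma\rho^2$ of $\Lambda_j$ and within $\sigma$ of $X$. □

For $y:\Lambda\to\mathbb R^d$, write $D_vy(z)=y(z+v)-y(z)$.

**LEMMA 3.5.** *If $y$ is periodic with respect to a sublattice of finite index, then, summing over one period,*

$$\sum_z\sum_{v\in\mathcal N}|D_vy(z)|^2\le C\sum_z\sum_{v\in\mathcal N}(v\cdot D_vy(z))^2.\tag{3.8}$$

*Moreover, if $\sigma_*$ is small enough, then*

$$\sum_j\theta(\sigma_j/\delta)\le C\sum_{j\notin\mathcal D}\Theta_j+C|\mathcal D|/\delta.\tag{3.9}$$

*Proof.* For a character $\chi$ of $\Lambda$, let $v_0\in\mathcal N$ maximize $|\chi(v)-1|$, and let $m$ be the maximum. If $v\ne v_0$ is adjacent to $v_0$, then one of $v$ and $v_0-v$ satisfies $|\chi-1|\ge m/2$. By (F3), the minimal vectors with this property span $\mathbb R^d$. Since $\mathcal N$ has finitely many subsets, Plancherel's identity gives (3.8) with a uniform constant.

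Call $y$ a *flex* if $D_vy_v=0$ for all $v\in\mathcal N$, where $y_v=v\cdot y$. We show that every flex is an infinitesimal rigid motion.

For adjacent $v,v'$, the conditions for $v$, $v'$ and $v-v'$ give $D_{v'}y_v=-D_vy_{v'}$. For three pairwise adjacent vectors, $D_{v''}D_{v'}y_v$ is therefore symmetric in $v'',v'$ and antisymmetric in $v',v$. So it vanishes.

By (F3), there is a sublattice $\Lambda_1$ of finite index contained in each lattice generated by the vectors adjacent to an adjacent pair. For $g\in\Lambda_1$, the function $D_gy_v$ is invariant under every $v'$ adjacent to $v$, and hence under $\Lambda_1$. Thus $D_gy$ is a periodic flex, and it is constant by (3.8).

It follows that each $D_zy$, $z\in\Lambda$, is also a periodic flex, and so is constant. Hence $y$ is affine. Its linear part is antisymmetric by the identity for adjacent vectors and (F3).

The restrictions to a fixed ball of flexes defined on $B_\rho$ form a decreasing family of finite-dimensional spaces, which stabilizes as $\rho\to\infty$. Every element of the stable space extends successively to all larger balls. Hence there is $\rho_1$ such that every flex on $B_{\rho_1}$ is an infinitesimal rigid motion on $B_{11a}$. By linear algebra, any $y$ is within $C\max_{B_{\rho_1}}|v\cdot D_vy|$ of such a motion on $B_{11a}$.

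Suppose that no defect lies within $4\rho_1$ of $x_j$, and let $\bar\sigma_j$ be the largest $\sigma_k$ in that ball. By Lemma 3.4, the nearby sites are $x_j+O_j(z+y(z))$ with $|y|\le C\bar\sigma_j$. Their bond lengths are $a+v\cdot D_vy/a+O(\bar\sigma_j^2)$. Therefore

$$\sigma_j\le C\max_{r_{jk}\le2\rho_1,\ l\sim k}|r_{kl}-a|+C\bar\sigma_j^2.$$

Apply $\theta(\cdot/\delta)$ and sum over these $j$. Since $\theta(\bar\sigma_j^2/\delta)\le\sigma_*\theta(\bar\sigma_j/\delta)$, the last term can be absorbed into the left side of (3.9). There are at most $C|\mathcal D|$ other sites, and each contributes at most $1/\delta$. □

**LEMMA 3.6.** *Suppose that $|\mathbb T|=N\operatorname{covol}(\Lambda)$ and $|I|\le N$. There is $C_4$ such that, for each small $\sigma_*$, there are $\varepsilon_*,c_*>0$ with the following property. If $X$ is $(1-\varepsilon_*)a$-separated, then*

$$\sum_{j\notin\mathcal D}\ell_j+c_*|\mathcal D|\le C_4(N-|I|)+C_4\sum_{j\notin\mathcal D}Q_j.\tag{3.10}$$

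*Here $C_4$ depends only on $d$, and $\varepsilon_*,c_*$ depend only on $d$ and $\sigma_*$.*

*Proof.* Rescale so that $a=1$. We construct numbers $Y_j$ with four properties, in which $\alpha>0$, $C$ and $C'$ are independent of $\sigma_*$.

- (a) $\sum_jY_j\le C(N-|I|)$.
- (b) $Y_j\ge-C\varepsilon_*$.
- (c) $Y_j\ge\alpha\ell_j-C'Q_j$ for $j\notin\mathcal D$.
- (d) Consider a sequence of configurations with a site at $0$ and $\varepsilon_*\to0$. If $\limsup\max_{|x_k|\le\rho}Y_k\le0$ for every $\rho$, then a subsequence converges locally to a congruent copy of $\Lambda$.

*Dimension 2.* In a $1$-separated planar set, every Voronoi cell has area at least $\sqrt3/2$, with equality only for the regular hexagon of inradius $1/2$ [13]. Let $Y_j=\min\{1,\text{area of the cell of }x_j\}-\sqrt3/2$. Then (a) and (b) hold, and (d) follows from lower semicontinuity of the cell areas.

For $j\notin\mathcal D$, the area is a smooth function of the six distances to the neighbors and the six angles $\phi_i$ between them. When all the distances are $1$, it equals

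$$\frac14\sum_i\tan(\phi_i/2)\ge\frac{\sqrt3}2+c\sum_i(\phi_i-\pi/3)^2.$$

Its derivative in each distance is then $1/(2\sqrt3)+O(\max_i|\phi_i-\pi/3|)$. Taylor's formula and Young's inequality give (c).

*Dimensions 8 and 24.* Let $\varrho$ be the density of $\Lambda$. By [11, 25], there is a radial Schwartz function $f_d$ with $\widehat f_d\ge0$ and $f_d(0)=\varrho\widehat f_d(0)>0$, such that $f_d(r)\le0$ for $r\ge1$, with equality exactly at the lengths of the non-zero lattice vectors. Differentiating Poisson's formula for the dilates of $\Lambda$ gives $|\mathcal N|f_d'(1)=-d\,f_d(0)<0$.

Choose a non-zero Schwartz function $\chi\ge0$ such that $\widehat\chi$ has compact support and $|\widehat\chi|^2\le\widehat f_d$. Put $\chi_X=\sum_{x\in X}\chi(\cdot-x)$ and

$$Y_j=-\sum_{x\in X\setminus\{x_j\}}f_d(x-x_j)+\int_{B(x_j,1/4)}|\chi_X-\varrho\widehat\chi(0)|^2.$$

Poisson summation over $\Gamma$ gives

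$$\sum_j\sum_{x\in X}f_d(x-x_j)\ge f_d(0)\frac{|I|^2}N+\int_{\mathbb T}\Big|\chi_X-\frac{|I|}N\varrho\widehat\chi(0)\Big|^2,$$

which implies (a). The sign of $f_d$ and its expansion at $1$ give (b) and (c).

For (d), pass to a local limit $X_\infty$. Both terms of $Y_j$ are non-negative there, so both vanish. Hence all distances in $X_\infty$ are lattice lengths. By analyticity, $\chi_{X_\infty}\equiv\varrho\widehat\chi(0)$, so $X_\infty$ has density $\varrho$.

Rescale so that $\Lambda$ is even and unimodular. Then $X_\infty$ generates an even integral lattice $\Lambda_\infty$, whose density is at most $1$. Since it contains $X_\infty$, it has full rank and is unimodular. The periodic function $\chi_{\Lambda_\infty}-\chi_{X_\infty}\ge0$ has mean zero, so $X_\infty=\Lambda_\infty$. The only even unimodular lattice in dimension 8 is $E_8$, and the only one without roots in dimension 24 is the Leech lattice [12]. This proves (d).

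*Conclusion.* Put $\widehat Y_k=Y_k$ on $\mathcal D$, and $\widehat Y_k=Y_k-\alpha\ell_k+(C'+1)Q_k\ge Q_k$ elsewhere. We claim that there are $\rho,c'>0$ such that, for small $\varepsilon_*$, each defect lies within $\rho$ of a site with $\widehat Y_k\ge c'$.

Otherwise there is a sequence of configurations with a defect at $0$ and $\limsup\widehat Y_k\le0$ uniformly on bounded sets. At the non-defective sites in such sets, $Q_k\to0$ and so $\ell_k\to0$. Thus (d) applies, which contradicts the presence of a defect at $0$.

The claim and (b) give $\sum_k\widehat Y_k\ge(cc'\rho^{-d}-C\varepsilon_*)|\mathcal D|$. Decrease $\varepsilon_*$ and use (a). □

### 3.3. A lower bound for arbitrary modes

The next result does not require $\Gamma\subset\Lambda$. Put $n=\lceil dL\rceil$ and $e_*=e(\Lambda,n\Lambda)$. The crystal of $(\Lambda,n\Lambda)$ has the full symmetry group $\mathcal G=\operatorname{Aut}\Lambda$.

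**PROPOSITION 3.7.** *There is $\varepsilon>0$ such that the following holds for large $L_0$ and small $\delta$. Suppose that $|\mathbb T|=N\operatorname{covol}(\Lambda)$ and that $(\psi_j)$ is feasible for (1.3). Let $I$ index its $\varepsilon$-good members. Then*

$$\sum_{j=1}^NE(\psi_j)\ge Ne_*+c(N-|I|)+c\omega\sum_{j\in I}\theta(\sigma_j/\delta)-C\omega NL^{-A}.\tag{3.11}$$

*Proof.* We choose, in this order, $\sigma_*$, $\varepsilon$, a large constant $K$, $L_0$ and $\delta$. The constants $c,C$ below do not depend on $K$, while the terms $o(\cdot)$ and $O_K(\cdot)$ may.

*The labelling.* Use the crystal of $(\Lambda,n\Lambda)$ and the frames of Section 3.2. Let $\rho_k$ be the largest integer $\rho\in[12a,L/10]$ with $\sigma_k(2\rho)\le K\delta/\rho$. For $z\in\Lambda$ with $|z|\le\rho_k$, give the label $z$ to the site near $x_k+O_kz$. If no such integer exists, put $\rho_k=0$ and $I_k=\{k\}$.

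Conditions (L1) and (L2) are immediate. For (L3), take distinct $j,l\in I_k\cap I_{k'}$ and let $\rho=\min(\rho_k,\rho_{k'})$. Applying (3.7) near $x_j$ gives $\|O_{k'}-O_kV\|\le CK\delta/\rho$. The two label differences $z,z'$ have length at most $3\rho$, and $|O_kz-O_{k'}z'|\le4K\delta$. Hence $|z-Vz'|\le CK\delta$, so $z=Vz'$.

Suppose that $\rho_k+1\le L/10$. Then the defining inequality fails at some $\rho\asymp1+\rho_k$. By Lemma 3.4, a site $l$ with $r_{kl}\le4\rho$ has $\sigma_l\ge cK\delta\rho^{-3}$. It follows that

$$(1+\rho_k)^{-A}\le CK^{-1}(1+r_{kl})^{6-A}\theta(\sigma_l/\delta).$$

Summing over $k$ gives

$$\Xi\le CNL^{-A}+CK^{-1}\sum_j\theta(\sigma_j/\delta).\tag{3.12}$$

*A rough estimate at every site.* Define the force carried by a bond of the crystal by

$$p=-t_v\frac{d}{dr}\big\langle w,w(\cdot-rv/a)\big\rangle\Big|_{r=a}.$$

By (F2), it does not depend on $v\in\mathcal N$. By (2.8) and (1.6), $p=-t_vW'(a)+o(\delta^{q-1})\asymp\omega/\delta$.

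The same estimates give

$$\langle w^{(j)},\zeta_j\rangle\ge c\sum_{l\ne j}(2R-r_{jl})_+^q-C\omega,\qquad\|\zeta_j\|^2\le C\delta_j^q.$$

By (3.1), $\delta_j$ is small. Hence $P_j\ge c\sum_{l\ne j}(2R-r_{jl})_+^q-C\omega$.

With $z=(r_{jl}-a)/\delta$, we have $(2R-r_{jl})_+^q=\omega(1-z)_+^q$. Since $q>1$, we obtain

$$P_j\ge-C\omega\quad(j\in\mathcal D),\qquad P_j+p\ell_j\ge c\omega\Theta_j-C\omega\quad(j\notin\mathcal D).\tag{3.13}$$

*A fine estimate when $\rho_j>0$.* Such a site is not a defect. Let $\hat\sigma_j$ be the largest $\sigma_l$ among $j$ and its neighbors, so that $\hat\sigma_j\le K\delta$.

Use coordinates in which $x_j=0$ and $O_j=\mathrm{Id}$, and let $l$ be the neighbor near $v\in\mathcal N$. By (3.7) and the symmetry of $w$, we have $w^{(l)}=w(\cdot-v)\circ e^{-Z}$ for a vector field $Z(x)=y+\Omega(x-v)$. Here $\Omega$ is antisymmetric and $|y|+\|\Omega\|\le C\hat\sigma_j$. Set

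$$J(s)=\langle w,w(\cdot-v)\circ e^{-sZ}\rangle,$$

and define $J_u$ in the same way with $u$ in place of $w$. Then

$$J''(s)=-\big\langle Z\cdot\nabla w,\,(Z\cdot\nabla w(\cdot-v))\circ e^{-sZ}\big\rangle.$$

The integrand is supported in a lens of volume $O_K(\delta^{(d+1)/2})$, where $|\nabla u|=O_K(\delta)$. By (2.8), $J''-J_u''=o(\delta^{q-2})\hat\sigma_j^2$ on $[0,1]$.

The linear functional $(y,\Omega)\mapsto J'(0)$ is invariant under the stabilizer of $v$. By (F2), every invariant vector is parallel to $v$. An invariant antisymmetric matrix therefore annihilates $v$. It has a non-trivial kernel on the odd-dimensional space $v^\perp$, so it vanishes by irreducibility. Hence $t_vJ'(0)=-p\,v\cdot y/a$.

Also $J_u'(0)=W'(a)\,v\cdot y/a$ and $v\cdot y/a=r_{jl}-a+O(\hat\sigma_j^2)$. Taylor's formula now gives

$$t_v\big(J(1)-J(0)\big)+p(r_{jl}-a)=t_v\big(W(r_{jl})-W(a)-W'(a)(r_{jl}-a)\big)+o(\delta^{q-2})\hat\sigma_j^2.$$

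By (1.6), the first term on the right is at least $c\omega\theta((r_{jl}-a)/\delta)$. Since $T_{jl}=t_v$, we also have $\|\zeta_j\|^2=O_K(\delta^{q-2})\hat\sigma_j^2$, while $\delta_j=o(1)$. As $(\hat\sigma_j/\delta)^2\le K\theta(\hat\sigma_j/\delta)$, we conclude that

$$P_j+p\ell_j\ge c\omega\Theta_j-o(\omega)\,\theta(\hat\sigma_j/\delta).\tag{3.14}$$

*Summation.* At most $\Xi$ sites have $\rho_j=0$. Use (3.13) for them and (3.14) for the others. For small $\varepsilon$, Lemma 3.6 applies and yields

$$\sum_jP_j\ge\sum_{j\notin\mathcal D}(c\omega\Theta_j-C_4pQ_j)+c_*p|\mathcal D|-C_4p(N-|I|)-C\omega\Xi-o(\omega)\sum_j\theta(\sigma_j/\delta).$$

We have $pQ_j\le C\max(\delta,\sigma_*)\,\omega\Theta_j$. Fix $\sigma_*$ so that this term is absorbed. Then (3.9) gives

$$\sum_jP_j\ge c\omega\sum_j\theta(\sigma_j/\delta)-Cp(N-|I|)-C\omega\Xi.$$

Insert this in (3.2), and use (3.12) with $K$ large. By Lemma 1.2(ii), each mode outside $I$ has energy at least $e_*+c_\varepsilon/2$. Since $p=o(1)$, (3.11) follows. □

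### 3.4. Exact periodicity

*Proof of Theorem 3.1.* We first compare two crystals. Apply Proposition 3.3 to the modes of the crystal of $(\Lambda,n\Lambda)$, with the crystal of $(\Lambda,\Gamma)$ as reference. Take $O_k=\mathrm{Id}$, $\rho_k=L/10$, and $g_k(j)=x_j-x_k$ for $r_{jk}\le L/10$. Every $\zeta_j$ vanishes, so

$$e(\Lambda,\Gamma)\le e_*+C\omega L^{-A}.$$

A minimizer has energy at most $Ne(\Lambda,\Gamma)$. Since $NL^{-A}\le L^{-14d}$, (3.11) shows that all its modes are good and that

$$\sigma_j\le C\delta L^{-7d}\qquad\text{for all }j.$$

Choose a reduced basis $(\gamma_i)$ of $\Gamma$, so that $\prod_i|\gamma_i|\le C|\mathbb T|$. Then $|\gamma_i|\le CL^{2d-1}$. By Lemma 3.4, $\sigma_1(L^{2d})\le C\delta L^{-3d}$. Thus each $\gamma_i$ lies within $C\delta L^{-3d}$ of a vector $\gamma_i'\in O_1\Lambda$.

The Gram matrices of $(\gamma_i)$ and $(\gamma_i')$ have entries in $(a^2/4)\mathbb Z$ and differ by $O(\delta L^{-d})$. So they are equal, and there is an orthogonal $O$ with $O\gamma_i'=\gamma_i$. Since the basis is reduced, $\|O-\mathrm{Id}\|\le C\delta L^{-3d}$.

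The lattice $\Lambda'=OO_1\Lambda$ contains $\Gamma$. Comparing $X$ with it on a fundamental domain, we can write the sites as

$$x_1+z+y(z),\qquad z\in\Lambda'/\Gamma,\qquad|y(z)|\le C\delta L^{-d}\le\delta/4.$$

Apply Proposition 3.3 once more, now with the crystal of $(\Lambda',\Gamma)$ as reference. Take $O_k=\mathrm{Id}$ and $\rho_k=\infty$, and label all sites by differences in $\Lambda'/\Gamma$. Then $\Xi=0$.

Let $W^*(x)=\langle w,w(\cdot-x)\rangle$. If $v$ is a minimal vector of $\Lambda'$ and $|x-v|\le\delta/2$, then (1.6) and (2.8) give

$$\nabla^2W^*(x)=W''(|x|)\,\frac{v\otimes v}{a^2}+o(\delta^{q-2}),\qquad W''(|x|)\asymp\delta^{q-2}.$$

Also $\|\zeta_z\|^2\le C\delta^{q-2}\sum_v|D_vy(z)|^2$ and $\delta_z\le3\delta$. Therefore

$$\sum_zP_z\ge\sum_{z,v}\Big(t_v\nabla W^*(v)\cdot D_vy+c\delta^{q-2}(v\cdot D_vy)^2-o(\delta^{q-2})|D_vy|^2\Big).$$

The linear terms sum to zero by periodicity. By (3.8),

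$$\sum_jE(\psi_j)\ge Ne(\Lambda',\Gamma)+c\delta^{q-2}\sum_{z,v}|D_vy(z)|^2+c\sum_j\|\eta_j\|_{H^1}^2.$$

The crystal of $(\Lambda',\Gamma)$ is feasible. Minimality therefore forces $y$ to be constant and every $\eta_j$ to vanish, which is the assertion. □

**REMARK 3.8.** For $d=2$ and $\Gamma=2^k\Lambda$ with $k$ large, the minimizer is unique up to translation, signs and ordering. Indeed, write $\Lambda'=e^{i\phi}\Lambda$. Then $2^ke^{-i\phi}$ is an Eisenstein integer of norm $4^k$. Since $2$ is inert, it is a unit times $2^k$, and so $\Lambda'=\Lambda$.

## 4. Compressed modes on periodic cubes

Compressed modes are usually posed on $[0,L]^d$ with periodic boundary conditions [9, 21]. This torus need not be commensurate with $\Lambda$, but the same lattice is selected.

**THEOREM 4.1.** *Let $d\in\{2,8,24\}$. Fix $\delta\in(0,\delta_0]$, a radius $\rho\ge10a$ and a tolerance $s\in(0,1)$. Let $\Gamma=L\mathbb Z^d$ with $L^d=N\operatorname{covol}(\Lambda)$, and let $\varepsilon$ be as in Proposition 3.7. In every global minimizer of (1.3), all but $O(N^{1-1/d})$ modes are $\varepsilon$-good and satisfy $\sigma_j(\rho)\le s$. The implied constant depends only on $d,\delta,\rho,s$.*

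*Proof.* By (3.11) and Lemma 3.4, it suffices to construct a feasible family with energy at most $Ne_*+CL^{d-1}$.

Let $\mathcal Z=\Lambda\cap[2a,L-2a]^d$, so that $0\le N-|\mathcal Z|\le CL^{d-1}$. From the crystal of $(\Lambda,n\Lambda)$, keep the modes centered in $\mathcal Z$ and delete their bumps at sites outside $\mathcal Z$. The resulting functions are supported in the cube, and each has energy at most $e_*$.

Write their Gram matrix as $M(\mathrm{Id}-\mathcal E)$. The entries of $M\mathcal E$ are the overlaps of the deleted bumps. By (2.7),

$$\sum_{z'}|\mathcal E_{zz'}|\le C\omega\big(1+\operatorname{dist}(z,\partial[0,L]^d)\big)^{-2}.$$

The binomial series shows that $(\mathrm{Id}-\mathcal E)^{-1/2}-\mathrm{Id}$ has bounded absolute row sums, and that the sum of all its absolute entries is $O(L^{d-1})$. The functions are uniformly bounded in $H^1$ and $L^1$. So orthogonalizing them by $(\mathrm{Id}-\mathcal E)^{-1/2}$ changes the total energy by $O(L^{d-1})$.

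The slab $0<x_1<a$ meets none of their supports. It contains $N-|\mathcal Z|$ disjoint balls of a fixed small radius. Placing a normalized smooth function in each ball completes the family at a further cost of $O(L^{d-1})$. □

## 5. Conclusion

Just above close packing in dimensions 2, 8 and 24, the free-electron compressed modes model selects a lattice by itself. On the tori of Theorem 3.1, the shift-orthogonal ansatz is exact for a suitable copy of the triangular, $E_8$ or Leech lattice. By (2.7), the optimal modes have supports of uniformly bounded volume. These supports nevertheless reach every site, and the tails decay more slowly than any exponential.

The constants $\delta_0$ and $L_0$ come from compactness arguments and are not explicit. The proof does not cover strongly overlapping modes. It also does not cover dimension three, where the densest packing is not unique.
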